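\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\maxc}{\textsc{max}-$(k,\tau)$-\textsc{center}}

\title{Binary $k$-Center under a Hard Threshold\\ with Randomly Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
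\maketitle

\begin{abstract}
Given $n$ binary strings of length $m$ with missing entries, we seek $k$ centers such that as many strings as possible agree with some center on a $\tau$-fraction of their entries. The problem is APX-hard already for one center and very sparse strings. We give an approximation scheme for inputs whose entries are independent, with unknown and unrelated distributions. Suppose that coordinate $j$ of each string is present with probability at most a known number $p_j$, and let $M=\sum_j p_j$. For fixed $k$, $\tau\in(0,1)$ and $\eps>0$, and for $n\ge Cm$ with $C$ independent of $M$, we come within $\eps n$ of the optimum with high probability, in time $2^{O(M)}\poly(n,m)$. Neither the threshold nor the number of centers is relaxed. For $\tau>\frac12$, polynomial time cannot be extended to $M=m^{\alpha}$ for any $\alpha>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the special case where each entry of $n$ arbitrary complete strings is kept with a known probability $p$, lowering the threshold by $\eps$ gives a polynomial-time additive scheme whenever $p\max(n,m)$ exceeds a constant.
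\end{abstract}

\section{Introduction}

Consider $n$ binary strings of length $m$ in which some entries are missing. A complete string, called a \emph{center}, \emph{covers} an input string if it matches at least a $\tau$-fraction of the entries that are present. \citet{DFG} introduced the problem \maxc{} of choosing $k$ centers that cover as many strings as possible. They proved that it is APX-hard for one center and every $\tau\in(0,1)$, even if each string has a bounded number of entries. They asked for restrictions on the input that allow positive results, and they asked how many strings can be covered when the input comes from a distribution.

We give an algorithmic answer to both questions for a wide class of distributions. In the basic example, an adversary writes down an arbitrary instance, and each entry is then kept independently with probability $p$. No cluster structure or low rank is assumed. Inputs of this kind arise in two of the applications that motivated the problem.

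\paragraph{Delegated Voting.} The strings are ballots and the centers are delegates. In the model of \citet{AFLMP}, every voter has an opinion on every issue but reveals only some of these opinions, and the delegates are assumed to know the hidden ones too. We consider delegates who see only what is revealed, while each voter attends to a few issues at random. The probabilities may depend on the voter, the issue and her opinion of it.

\paragraph{AI User Modeling.} A platform asks each user a few random questions from a large pool, and wants a small set of models that represents most users. Here the randomness is part of the design. The difficulty is that a few answers reveal almost nothing about any single user.

\subsection{Our Contributions}

Throughout, the integer $k\ge1$ and the rational number $\tau\in(0,1)$ are constants. We write present entries as $\pm1$ and missing entries as $0$, and $|x|$ is the number of entries present in $x$. A center $y\in\{\pm1\}^m$ then covers $x$ if and only if $\ip{x}{y}\ge(2\tau-1)|x|$.

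\begin{problem}[\maxc]
\ \\
\emph{Input:} a matrix $X\in\{0,\pm1\}^{n\times m}$ with rows $x_1,\dots,x_n$.\\
\emph{Output:} a tuple $Y$ of $k$ centers maximizing $\cov_\tau(X,Y)$, the fraction of rows covered by at least one of them. The maximum is denoted $\opt_\tau(X)$.
\end{problem}

\begin{definition}
An \emph{independent instance} with bounds $p_1,\dots,p_m\in[0,1]$ is a random matrix $X$ with independent entries such that $\Pr[x_{ij}\ne0]\le p_j$ for all $i$ and $j$. We write $M=\sum_jp_j$. The \emph{$p$-sample} of a fixed matrix $Z\in\{0,\pm1\}^{n\times m}$ keeps each entry independently with probability $p$ and sets the others to $0$. It is an independent instance with $M=pm$.
\end{definition}

Our algorithms are given the bounds, as rational numbers, and nothing else about the distribution. The main result keeps the threshold exact. It also tolerates a small constant fraction of strings chosen by an adversary who has seen all the others.

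\begin{theorem}\label{thm:main}
There are a constant $C=C(k,\tau)$ and a deterministic algorithm with the following property. Let $\eps\in(0,1)$, and let $X$ be an independent instance with $n\ge Cm/\eps^4$. With probability at least $1-2^{-\eps^4n/C}$, on every input $\tilde X$ that differs from $X$ in at most $\eps^5n/C$ rows, the algorithm returns $k$ centers $Y$ with
\[
\cov_\tau(\tilde X,Y)\ge\opt_\tau(\tilde X)-\eps .
\]
Its running time is $2^{C(M+1)/\eps^2}$ times a polynomial in the input length.
\end{theorem}

For fixed $\eps$, the time is polynomial when $M=O(\log(nm))$. If $M$ is bounded or $\tau\le\frac12$, the optimum is bounded away from zero and the error can be made multiplicative. The theorem also finds centers for a population.

\begin{corollary}\label{cor:mixture}
Let $\mathcal D$ be a mixture of any number of product distributions on $\{0,\pm1\}^m$, each obeying the bounds $p_1,\dots,p_m$. From $O(m/\eps^4)$ samples, in time $2^{O((M+1)/\eps^2)}$ times a polynomial, and with probability at least $1-2^{-m}$, one can estimate the largest $\mathcal D$-measure that $k$ centers can cover, and find centers attaining it, both up to an additive $\eps$.
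\end{corollary}

Linearly many samples are necessary for finding such centers, already for $k=1$ and $\tau=\frac12$ (Observation~\ref{obs:samples}). The next theorem limits how far the dependence on $M$ can be improved. Let \textsc{Gap-3SAT}$_s$ be the problem of distinguishing satisfiable formulas, with three distinct variables per clause, from those in which no assignment satisfies more than an $s$-fraction of the clauses. It is NP-hard for some $s<1$ \citep{ALMSS}.

\begin{theorem}\label{thm:hard}
For $k\ge1$, $\tau\in(\frac12,1)$ and $s\in(0,1)$ there is $\eps>0$ such that the following holds for every $\alpha>0$. Suppose that for every $Z\in\{0,\pm1\}^{n\times m}$ with $n\ge m^2$ and every $p\le m^{\alpha-1}$, an algorithm given the $p$-sample $X$ of $Z$ returns $Y$ with $\cov_{\tau-\eps}(X,Y)\ge\opt_\tau(X)-\eps$, with probability at least $\frac23$.
\begin{itemize}
\item[-] If it runs in polynomial time, then \textsc{Gap-3SAT}$_s$ has a randomized polynomial-time algorithm.
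\item[-] If it runs in time $2^{o(pm)}\poly(n,m)$, then \textsc{Gap-3SAT}$_s$ on $N$ variables has a randomized algorithm with running time $2^{o(N)}$ times a polynomial.
\end{itemize}
\end{theorem}

We also consider the special case where the hidden strings are complete. A small relaxation of the threshold then removes the exponential dependence on $M$. For long ballots it also removes every condition on $n$.

\begin{theorem}\label{thm:complete}
For every $\eps\in(0,\tau)$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. Let $X$ be the $p$-sample of any $Z\in\{\pm1\}^{n\times m}$, where $p\max(n,m)\ge C$. With probability at least $1-\eps$, the algorithm returns $k$ centers $Y$ with
\[
\cov_{\tau-\eps}(X,Y)\ge\opt_\tau(X)-\eps ,
\]
and, if $p\min(n,m)\ge C$, also with $\cov_{\tau-\eps}(Z,Y)\ge\opt_\tau(Z)-\eps$.
\end{theorem}

The first guarantee applies even if a typical issue is seen by only two or three voters. In that range $Z$ cannot be reconstructed, and $\opt_\tau(X)$ can be much larger than $\opt_\tau(Z)$. Table~\ref{tab:summary} summarizes the results for $p$-samples.

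\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
hidden strings & threshold & range & additive scheme\\ \hline
arbitrary & exact & $n\ge Cm$, $pm=O(\log(nm))$ & polynomial time\\
arbitrary & exact or relaxed & $n\ge m^2$, $pm\le m^\alpha$, $\tau>\frac12$ & none unless $\mathrm{NP}\subseteq\mathrm{BPP}$\\
complete & relaxed & $p\max(n,m)\ge C$ & polynomial time
\end{tabular}
\caption{Approximability of \maxc{} on $p$-samples.}
\label{tab:summary}
\end{table}

\subsection{Discussion and Related Work}

Exact algorithms for strings with missing entries need the positions of the entries to be structured, for example to have a small vertex cover \citep{SSF,DFG}. For complete strings, \citet{AS} give an approximation scheme for maximizing total agreement. The hard threshold behaves differently: \citet{BLLPW} rule out a scheme for $k=1$ and $\tau=\frac12$ under randomized reductions. Taking $p=1$, their result shows that the relaxation in Theorem~\ref{thm:complete} cannot be dropped in general.

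Sparse strings are constraints of bounded arity $r$. Approximation schemes for such constraints are known for dense instances, with $\Omega(m^r)$ constraints \citep{AKK,FK}, and for instances on high-dimensional expanders \citep{AJT}. Theorem~\ref{thm:main} needs only $O(m)$ constraints. Random positions alone are unlikely to allow this. A clause is a string with $r$ entries and $\tau=1/r$, and there are planted formulas on uniformly random positions that statistical algorithms cannot detect with much fewer than $m^{r/2}$ clauses \citep{FPV}. A similar gap is known for learning halfspaces on sparse vectors \citep{DLS}. In the planted formulas, the signs within a clause are chosen jointly once its positions are known. Independence excludes this, and we show that \emph{pairs} of entries then expose all the relevant directions.

Pairs of entries are also used to learn mixtures from short samples \citep{RSS,LRSS}, under the assumption that the components span a space of small dimension. General matrix estimation \citep{Cha} needs many entries in every row and every column. Theorem~\ref{thm:main} makes neither assumption, and its algorithm does not learn the distribution.

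Several of our tools come from elsewhere. \citet{GV} used Grothendieck's inequality to obtain concentration at constant degree, and \citet{JO} applied it to second moments of batches of samples. Letting a convex program choose weights for the samples is a standard device in robust statistics \citep{DKKLMS}. Guessing a few linear statistics of an optimal solution follows \citet{FK} and \citet{Kol}. The main new steps are Lemmas~\ref{lem:stable} and~\ref{lem:pairs}, which show that a self-normalized pair statistic is accurate at the resolution that the hard threshold requires, and the duality argument of Section~\ref{sec:few}.

\section{Technical Prerequisites}

\subsection{Patterns and Fractional Centers}

A \emph{literal} is a pair $\ell=(j,s)\in[m]\times\{\pm1\}$. A string $x$ contains $\ell$ if $x_j=s$, and we put $p_\ell=p_j$. The \emph{pattern} of $\ell$ under a tuple $Y$ is the set $\pi\subseteq[k]$ of centers whose $j$-th entry is $s$. Whether $x$ is covered depends only on how many of its literals have each pattern.

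A \emph{fractional tuple} $w$ consists of a distribution $w_j$ on $\{\pm1\}^k$ for every coordinate $j$. It defines a random tuple $Y$ with independent coordinates, and we let $\cov_\tau(X,w)=\E_Y\cov_\tau(X,Y)$. A dynamic program over the $k$ agreement counts evaluates this quantity in polynomial time. The method of conditional expectations therefore \emph{rounds} $w$ to a tuple $Y$ with $\cov_\tau(X,Y)\ge\cov_\tau(X,w)$.

For random $X$, let $F_i(w)$ be the probability, over both $x_i$ and $Y$, that $x_i$ is covered. Put $F=\frac1n\sum_iF_i$.

\begin{observation}\label{obs:uniform}
If the rows of $X$ are independent, then with probability at least $1-2^{km+1}e^{-2\zeta^2n}$ we have $|\cov_\tau(X,w)-F(w)|\le\zeta$ for all $w$.
\end{observation}
\begin{proof}
Apply Hoeffding's inequality to each of the $2^{km}$ integral tuples, and average.
\end{proof}

\subsection{Tools from Probability and Semidefinite Programming}

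We use standard facts on sub-Gaussian and sub-exponential variables, Bernstein's inequality and nets, as presented by \citet{Ver}. We need two further results. For a matrix $E$, let $\|E\|_{\infty\to1}$ be the maximum of $|u^\top Ev|$ over sign vectors $u$ and $v$.

\begin{fact}[\citealp{Roos}]\label{fact:poisson}
Suppose that each of finitely many independent trials $j$ produces at most one item, which has type $\pi$ with probability $q_{j\pi}$. Let $\lambda_\pi=\sum_jq_{j\pi}$. The vector counting the items of each type is within total variation distance $O\big(\sum_{\pi:\lambda_\pi>0}\sum_jq_{j\pi}^2/\lambda_\pi\big)$ of a vector of independent Poisson variables with means $\lambda_\pi$. The implied constant is absolute.
\end{fact}

\begin{fact}[Grothendieck; see \citealp{AN}]\label{fact:groth}
For every symmetric matrix $E$ there is a nonnegative diagonal matrix $D\succeq E$ with $\tr D\le2\|E\|_{\infty\to1}$.
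\end{fact}

Indeed, by semidefinite duality the least such trace is the maximum of $\tr(EU)$ over $U\succeq0$ with diagonal entries at most $1$, and Grothendieck's inequality bounds this maximum.

\section{Approximability of Independent Instances}

Fix a parameter $\gamma\in(0,\frac12)$. Let $c_0\le\frac1{100}$ be a sufficiently small absolute constant, and put
\[
\delta=c_0\gamma,\qquad \eta=c_0\gamma^{5/2},\qquad n_0=\lfloor\eta n\rfloor .
\]
We raise every $p_j$ to at least $1/m$, which increases $M$ by at most $1$. A coordinate $j$ is \emph{heavy} if $p_j>\delta$, and \emph{light} otherwise. There are at most $M/\delta$ heavy coordinates, and the algorithm tries all values of the centers on them.

Vectors below are indexed by the set $L$ of literals on light coordinates, so that $|L|\le2m$. Let $\chi_i\in\{0,1\}^L$ indicate the light literals of $x_i$, and define
\[
\mu_i=\E\chi_i,\qquad S_i=\|\mu_i\|_1,\qquad a_i=\frac{\mu_i}{\sqrt{1+S_i}} .
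\]
For a fractional tuple $w$, the vector $u^\pi(w)\in[0,1]^L$ lists the probability that each literal has pattern $\pi$. It is a linear function of $w$.

We first show that $F_i$ is nearly determined by the heavy coordinates and the numbers $\ip{a_i}{u^\pi(w)}$. The vectors $a_i$ are unknown, but we then compute $O(M/\gamma)$ linear statistics that control these numbers on average over $i$.

\subsection{Stability of the Threshold}

\begin{lemma}\label{lem:stable}
There is $K=K(k,\tau)\ge1$ such that, whenever $w$ and $w'$ coincide on the heavy coordinates,
\[
|F_i(w)-F_i(w')|\le K\Big(\delta+\sum_{\pi\subseteq[k]}\min\big\{1,|\ip{a_i}{u^\pi(w)-u^\pi(w')}|\big\}\Big).
\]
\end{lemma}
\begin{proof}
Condition on the heavy coordinates of $x_i$ and of the centers, which have the same law under $w$ and $w'$. Each light coordinate independently contributes at most one literal, and does so with probability at most $\delta$. Under $w$, the expected number of light literals with pattern $\pi$ is $\lambda_\pi=\ip{\mu_i}{u^\pi(w)}$. Define $\lambda'$ likewise. By Fact~\ref{fact:poisson}, replacing the counts by independent Poisson variables $N_\pi$ changes the probability of coverage by $O(2^k\delta)$.

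Let $f(N)$ be the indicator of coverage, and let $\Phi(\lambda)=\E f(N)$ for Poisson counts with means $\lambda$. Then
\[
\partial\Phi/\partial\lambda_\pi=\E[f(N+e_\pi)-f(N)].
\]
One more literal changes the score $\ip{x_i}{y}-(2\tau-1)|x_i|$ of a center $y$ by at most $2$. So the difference vanishes unless some center has its score in $[-2,2]$.

On the segment from $\lambda$ to $\lambda'$ the means sum to $S_i$. The score of a given center is therefore a constant plus $2(1-\tau)N^+-2\tau N^-$, where $N^+$ and $N^-$ are independent Poisson variables whose means sum to $S_i$. One of them has mean at least $S_i/2$, and takes each value with probability at most $2/\sqrt{1+S_i}$. Given the other, only $O_\tau(1)$ of its values put the score in $[-2,2]$. Hence every partial derivative is $O_\tau(k/\sqrt{1+S_i})$ on the segment. Integrating gives the claim without the minima. They may be inserted because $|F_i(w)-F_i(w')|\le1$.
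\end{proof}

\subsection{A Sketch from Pairs of Entries}

For a string $x$ whose light literals have indicator $\chi$, define
\[
T(x)=\frac{\chi\chi^\top-\diag(\chi)}{1+\|\chi\|_1}.
\]
For $I\subseteq[n]$, let $B_I=\frac1n\sum_{i\in I}T(x_i)$ and $\Sigma_I=\frac1n\sum_{i\in I}a_ia_i^\top$. The first matrix is observable, and the second is the one that Lemma~\ref{lem:stable} requires. We compare them only up to constant factors, which is why the number of rows needed does not grow with $M$.

\begin{lemma}\label{lem:pairs}
Let $n\ge m/(c_0\gamma^2)$. With probability at least $1-2^{-c_0\gamma^2n}$, for every $I$ with $|I|\ge n-3n_0$ there are nonnegative diagonal matrices $D^-$ and $D^+$ of trace at most $\gamma$ such that
\[
\tfrac1{12}\Sigma_I-D^-\ \preceq\ B_I\ \preceq\ 5\Sigma_I+D^+ .
\]
\end{lemma}
\begin{proof}
In the first two steps we consider one row and drop the index $i$. Let $N=\|\chi\|_1$, and let $q_j\le\delta$ be the probability that the light coordinate $j$ is present.

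\emph{Step 1: the expectation.} For $t\in[0,1]$ put
\[
\Pi(t)=\E t^N=\prod_j\big(1-q_j(1-t)\big)\le e^{-S(1-t)},
\qquad
\mu^t_{(j,s)}=\frac{\mu_{(j,s)}}{1-q_j(1-t)} .
\]
For literals $\ell,\ell'$ on different coordinates, independence gives $\E[\chi_\ell\chi_{\ell'}t^N]=t^2\Pi(t)\mu^t_\ell\mu^t_{\ell'}$. For literals on the same coordinate, the entry of $T(x)$ is zero. Since $1/(1+N)=\int_0^1t^N\,dt$,
\[
\E T(x)=\int_0^1t^2\Pi(t)\big(\mu^t(\mu^t)^\top-\Delta^t\big)\,dt ,
\]
where $\Delta^t\succeq0$ consists of the $2\times2$ diagonal blocks of $\mu^t(\mu^t)^\top$. The entries of $\Delta^t$ sum to at most $4\delta S$. By Jensen's inequality and the bound on $\Pi$,
\[
\frac1{3(1+S)}\le\E\frac1{N+3}=\int_0^1t^2\Pi(t)\,dt\le\frac2{1+S}.
\]
Write $\mu^t=\mu+r^t$. Then $r^t\ge0$ and $\|r^t\|_1\le2\delta S(1-t)$, so $\Pi(t)\|r^t\|_1^2\le4\delta^2$. Also
\[
\tfrac12\mu\mu^\top-r^t(r^t)^\top\preceq\mu^t(\mu^t)^\top\preceq2\mu\mu^\top+2r^t(r^t)^\top .
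\]
Let $R=\int_0^1t^2\Pi(t)\big(2r^t(r^t)^\top+\Delta^t\big)\,dt$. We conclude that
\begin{equation}\label{eq:mean}
\tfrac16aa^\top-R\preceq\E T(x)\preceq4aa^\top+R,
\qquad \|R\|_{\infty\to1}\le8\delta^2+8\delta\le12\delta .
\end{equation}

\emph{Step 2: the tails.} Let $h=\chi/\sqrt{1+N}$ and $g=h-a$. We claim that $\ip{g}{v}$ has sub-Gaussian norm $O(1)$ for every $v\in[-1,1]^L$. Put $\xi_v=\ip{\chi-\mu}{v}$, so that $\xi_{\mathbf 1}=N-S$. We split $g$ into $\chi-\mu$ over the larger denominator and a term from changing the denominator:
\[
|\ip{g}{v}|\le\frac{|\xi_v|}{\sqrt{1+\max(N,S)}}+\min(N,S)\Big|\frac1{\sqrt{1+N}}-\frac1{\sqrt{1+S}}\Big|
\le\frac{|\xi_v|+|\xi_{\mathbf 1}|}{\sqrt{1+\max(N,S)}} .
\]
We may assume $S>0$. Bernstein's inequality gives $\Pr[|\xi_v|\ge z]\le2\exp\big(-\frac{z^2}{2(S+z)}\big)$. As $z^2/(S+z)$ is increasing, $\xi_v^2/(S+|\xi_v|)$ exceeds any $b>0$ with probability at most $2e^{-b/2}$. Finally, $S+|\xi_v|\le3\max(N,S)$. The same bounds hold for $\xi_{\mathbf 1}$, which proves the claim.

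\emph{Step 3: the fluctuations.} We have $T(x_i)=a_ia_i^\top+a_ig_i^\top+g_ia_i^\top+W_i$, where $W_i=g_ig_i^\top-\diag(h_i)^2$. Fix $I$, and let $A$ and $G$ have rows $a_i$ and $g_i-\E g_i$, for $i\in I$. Then $A^\top A=n\Sigma_I$, and
\[
B_I-\E B_I=\tfrac1n(A^\top G+G^\top A)+E_1,\qquad E_1=\tfrac1n\sum_{i\in I}(W_i-\E W_i).
\]
Let $P$ be the orthogonal projection onto the column space of $A$. This space is deterministic and has dimension at most $2m$. Since $A^\top G=A^\top PG$,
\begin{equation}\label{eq:cross}
\pm\tfrac1n(A^\top G+G^\top A)\preceq\tfrac1{12}\Sigma_I+E_2,\qquad E_2=\tfrac{12}nG^\top PG .
\end{equation}

Put $\theta=\gamma/10$, and let $u,v$ be sign vectors. By Step 2, the variables $u^\top W_iv$ are independent with sub-exponential norm $O(1)$. So $|u^\top E_1v|>\theta$ has probability at most $2e^{-\Omega(\gamma^2n)}$. For a unit vector $z$, the variable $\ip{z}{Gv}$ has sub-Gaussian norm $O(1)$, so the same bound holds for the event $|\ip{z}{Gv}|>\theta\sqrt n$. We let $z$ range over a $\frac12$-net of the unit sphere in the range of $P$, of size at most $5^{2m}$.

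Over all $I,u,v,z$ there are $2^{O(m+n\eta\log(1/\eta))}$ such events. If $c_0$ is small enough, then with the stated probability none occurs. In that case $\|E_1\|_{\infty\to1}\le\theta$. Moreover, $\|PGv\|_2\le2\theta\sqrt n$ for all sign vectors $v$, so $\|E_2\|_{\infty\to1}\le48\theta^2$.

Let $R_I=\frac1n\sum_{i\in I}R_i$. By \eqref{eq:mean} and \eqref{eq:cross},
\[
\tfrac1{12}\Sigma_I-(R_I+E_2-E_1)\preceq B_I\preceq5\Sigma_I+(R_I+E_2+E_1).
\]
Both matrices in parentheses have $\infty\to1$ norm at most $12\delta+48\theta^2+\theta\le\gamma/2$. Fact~\ref{fact:groth} completes the proof.
\end{proof}

\begin{lemma}\label{lem:sketch}
Suppose that the event of Lemma~\ref{lem:pairs} holds, and that $\tilde X$ differs from $X$ in at most $n_0$ rows. From $\tilde X$ we can compute in polynomial time a matrix $V$, with at most $12M/\gamma$ rows and with columns $V_\ell$ for $\ell\in L$, such that $\sum_\ell\|V_\ell\|_2^2/p_\ell\le6$ and, for all $u\in[-1,1]^L$,
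\begin{align}
\frac1n\sum_i\min\{1,|\ip{a_i}{u}|\}&\le8\sqrt\gamma+4\|Vu\|_2,\label{eq:sketch}\\
\|Vu\|_1&\le\sqrt{12M}.\label{eq:l1}
\end{align}
\end{lemma}
\begin{proof}
We find weights $\beta\in[0,1]^n$, a matrix $H\succeq0$ and a nonnegative diagonal matrix $D$ with
\[
\sum_i(1-\beta_i)\le2n_0,\qquad
\frac1n\sum_i\beta_iT(\tilde x_i)\preceq H+D,\qquad
\tr D\le2\gamma,\qquad
\sum_\ell\frac{H_{\ell\ell}}{p_\ell}\le6 .
\]
To see that this semidefinite program is feasible, let $I_0$ be the set of unchanged rows. Take $\beta=\mathbf 1_{I_0}$, $H=5\Sigma_{I_0}$ and $D=D^+$. The last constraint holds because $\mu_{i\ell}\le p_\ell$ implies $\sum_\ell a_{i\ell}^2/p_\ell\le S_i/(1+S_i)\le1$. The feasible region is bounded. Because of the slack in the constants, it contains a ball of inverse-polynomial radius (we fix $\beta=\mathbf 1$ if $n_0=0$). So the ellipsoid method finds a solution in polynomial time. We suppress the exponentially small numerical errors, here and in the eigenvectors below.

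Given any solution, let $\beta'$ agree with $\beta$ on $I_0$ and vanish elsewhere. Then $\sum_i(1-\beta'_i)\le3n_0$, so $\beta'$ is a convex combination of indicators of sets $I$ with $|I|\ge n-3n_0$. Every string $x$ satisfies $u^\top T(x)u\ge-1$. Together with Lemma~\ref{lem:pairs}, this gives
\begin{equation}\label{eq:H}
\frac1{12n}\sum_i\beta'_i\ip{a_i}{u}^2-\gamma
\le\frac1n\sum_i\beta'_i\,u^\top T(x_i)u
\le u^\top Hu+2\gamma+\eta .
\end{equation}

Let $Q=\diag(\sqrt{p_\ell})$, so that $\|Qu\|_2^2\le2M$. The matrix $Q^{-1}HQ^{-1}$ has eigenvalues $\kappa_r\ge0$ with sum at most $6$, and orthonormal eigenvectors $e_r$. The rows of $V$ are the vectors $\sqrt{\kappa_r}\,Qe_r$ with $\kappa_r\ge\gamma/(2M)$. There are at most $12M/\gamma$ of them, and $\sum_\ell\|V_\ell\|_2^2/p_\ell\le\sum_r\kappa_r\le6$. Cauchy--Schwarz gives $\|Vu\|_1\le\sqrt6\,\|Qu\|_2$, which is \eqref{eq:l1}.

The omitted eigenvalues contribute at most $\gamma$ to $u^\top Hu$. Thus \eqref{eq:H} yields $\frac1n\sum_i\beta'_i\ip{a_i}{u}^2\le12\|Vu\|_2^2+60\gamma$. By Cauchy--Schwarz, the left side of \eqref{eq:sketch} is at most $3\eta+\sqrt{12}\,\|Vu\|_2+\sqrt{60\gamma}$, as required.
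\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\gamma=\Theta_{k,\tau}(\eps^2)$ so that $K(\delta+12\cdot2^k\sqrt\gamma)\le\eps/2$ and $\eta\le\eps/8$. For large $C$, the events of Lemma~\ref{lem:pairs} and of Observation~\ref{obs:uniform} with $\zeta=\eps/8$ both hold with the stated probability, and at most $n_0$ rows are changed. On these events,
\begin{equation}\label{eq:close}
|\cov_\tau(\tilde X,w)-F(w)|\le\eps/4\quad\text{for all }w.
\end{equation}

Compute $V$, and put $r_0=12M/\gamma$ and $\omega=\gamma/\sqrt{12M}$. By \eqref{eq:l1}, for $u\in[0,1]^L$ the integer vector $\lfloor Vu/\omega\rfloor$ has $\ell_1$-norm at most $2r_0$. It has at most $r_0$ entries, so there are at most $2^{4r_0}$ integer vectors with this property.

The algorithm enumerates the values of the centers on the heavy coordinates, together with one such vector $z^\pi$ for each pattern $\pi$. For each choice it uses linear programming to look for a fractional tuple $w$ that has the chosen heavy values and satisfies
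\[
\omega z^\pi\le Vu^\pi(w)\le\omega(z^\pi+\mathbf 1)\quad\text{for all }\pi\subseteq[k].
\]
It rounds each tuple found, using $\tilde X$, and returns the best result. The number of choices is at most $2^{kM/\delta+2^{k+2}r_0}$, which gives the running time.

Let $Y^*$ be optimal for $\tilde X$. For one of the choices $Y^*$ is feasible, so some $w$ is found. It satisfies $\|V(u^\pi(w)-u^\pi(Y^*))\|_2\le\omega\sqrt{r_0}=\sqrt\gamma$ for every $\pi$. By Lemma~\ref{lem:stable} and \eqref{eq:sketch},
\[
|F(w)-F(Y^*)|\le K(\delta+12\cdot2^k\sqrt\gamma)\le\eps/2 .
\]
Applying \eqref{eq:close} twice gives $\cov_\tau(\tilde X,w)\ge\opt_\tau(\tilde X)-\eps$, and rounding loses nothing.
\end{proof}

A uniformly random center covers $x_i$ with probability at least $\E2^{-|x_i|}\ge2^{-M}$, so \eqref{eq:close} gives $\opt_\tau(\tilde X)\ge2^{-M}-\eps/4$. If $\tau\le\frac12$, any center or its complement covers half of the strings. These bounds justify the multiplicative guarantees mentioned in the introduction.

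\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Conditioned on the component from which each sample is drawn, the samples form an independent instance. Apply Theorem~\ref{thm:main} with error $\eps/3$. Without conditioning, Observation~\ref{obs:uniform} shows that the coverage of every tuple on the sample is within $\eps/3$ of its coverage under $\mathcal D$. Return the centers found and their coverage on the sample.
\end{proof}

\subsection{Lower Bounds}

The reduction creates one string for each accepting configuration of a repeated test, in the manner of \citet{FGLSS}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\rho=2\tau-1>0$, and choose $t$ with $s^t\le1/(4k)$. Put $\kappa=\min\{\frac1{9t},\frac{1-\rho}2\}$, and define $\nu>0$ by $\rho(1+\nu)=1-\kappa$. Let
\[
\zeta=\frac{7^{-t}}{10k},\qquad\eps=\min\Big\{\zeta,\frac{\rho\kappa}2\Big\},\qquad\Lambda=\Big\lceil\frac4{\rho\kappa^2\zeta}\Big\rceil .
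\]
Take a formula on $N$ variables. A \emph{test} is a sequence of $t$ clauses, with one of the seven satisfying assignments for each. It lists $3t$ pairs $(v,\sigma)$ of a variable and a sign, and an assignment \emph{passes} it by agreeing with all of them. An assignment that satisfies an $s'$-fraction of the clauses passes an $(s'/7)^t$-fraction of the tests.

We create a block of $b$ coordinates for each variable, and $\lceil\nu\rceil b$ padding coordinates. Put $p=\Lambda/b$. Then $pm=O(N)$, and we can choose $b\ge\Lambda$ polynomial in $N$ so that $pm\le m^\alpha$. Each test defines a string with independent entries. An entry in the block of $v$ equals $\sigma$ with probability $p/(3t)$ times the number of occurrences of $(v,\sigma)$ in the test. A padding entry takes each sign with probability $p\nu/(2\lceil\nu\rceil)$. Let $X$ contain equally many independent strings for each test, with $n\ge m^2$ polynomial. Every entry is present with probability at most $p$, so $X$ is distributed as the $p$-sample of a random matrix $Z$. The assumed guarantee holds for each $Z$, and hence for $X$.

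Fix a center $y$ and a test. Let $\bar y_v$ be the mean of $y$ on the block of $v$, and let $\phi$ be the mean of $\sigma\bar y_v$ over the $3t$ pairs. The string $x$ of the test has $\E\ip{x}{y}=\Lambda\phi$ and $\E|x|=\Lambda(1+\nu)\le\Lambda/\rho$. If $y$ encodes an assignment that passes the test, then $\phi=1$, and the score $\ip{x}{y}-\rho|x|$ has mean $\Lambda\kappa$. If the assignment given by the block majorities of $y$ fails the test, then $\phi\le1-\frac1{3t}$, and the relaxed score $\ip{x}{y}-(\rho-2\eps)|x|$ has mean at most $-\Lambda\kappa$. Both scores have variance at most $4\Lambda/\rho$. By Chebyshev's inequality, each has the sign of its mean except with probability $\zeta$.

Now apply Observation~\ref{obs:uniform}. With probability $1-o(1)$, a satisfiable formula gives $\opt_\tau(X)\ge7^{-t}-2\zeta$, while a formula of value at most $s$ gives $\opt_{\tau-\eps}(X)\le7^{-t}/4+(k+1)\zeta$. We distinguish the cases by running the algorithm and comparing $\cov_{\tau-\eps}(X,Y)$ with $7^{-t}/2$. The instance has polynomial size and $pm=O(N)$, which proves both claims.
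\end{proof}

\begin{observation}\label{obs:samples}
Let $k=1$, $\tau=\frac12$ and $p_j=M/m$, where $M\le m$ exceeds a sufficiently large constant. For every algorithm that uses $n\le m/10^6$ samples, there is a product distribution obeying these bounds on which, with probability at least $0.9$, the coverage of its center is at least $\frac3{16}$ below the optimum.
\end{observation}
\begin{proof}
Choose $y^*\in\{\pm1\}^m$ uniformly. Let each entry $j$ be present with probability $M/m$ and, if present, equal $y^*_j$ with probability $\frac12+2/\sqrt M$. For a center $y$ with $\ip{y}{y^*}=rm$, the score has mean $4r\sqrt M$ and variance in $[M/2,M]$. So $y^*$ has coverage at least $\frac{15}{16}$ by Chebyshev's inequality. A center with $r\le0.1$ has coverage at most $\frac34$ by the Berry--Esseen theorem.

The two possible laws of a column of $X$ have Kullback--Leibler divergence at most $48n/m$. Pinsker's inequality gives $\E\big|\E[y^*_j\mid X]\big|\le\sqrt{24n/m}$. The signs $y^*_j$ are independent given $X$, so the output satisfies $\E|r|\le\sqrt{24n/m}+1/\sqrt m<0.01$. Markov's inequality and averaging over $y^*$ finish the proof.
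\end{proof}

\section{Special Case: Complete Hidden Strings}

We now prove Theorem~\ref{thm:complete}. We may assume that $\eps$ is rational. Fix $\zeta>0$ sufficiently small in terms of $k$ and $\eps$. We choose a constant $C_1$ below, and then a much larger $C$.

If $pm<C_1$, then $pn\ge C$ and $n/m\ge C/C_1$, so Theorem~\ref{thm:main} applies directly and runs in polynomial time. From now on $pm\ge C_1$, and we distinguish two cases by the expected number $pn$ of entries per coordinate.

\subsection{Many Entries per Coordinate}

Suppose that $pn\ge C_1$. Call a row $x_i$ \emph{misleading} for a center $y$ if it is empty, or if its fraction of agreement with $y$ differs from that of the hidden row by more than $\eps/4$. By the Chernoff and Hoeffding bounds, this has probability at most $3e^{-\eps^2pm/16}$. So the probability that some center has more than $\zeta n$ misleading rows is at most
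\[
2^m\,2^n\big(3e^{-\eps^2pm/16}\big)^{\zeta n}.
\]
This is at most $\zeta$ once $pm$ and $pn$ are at least a constant $C_0$. Outside this event, for all tuples $Y$ and all thresholds $\tau'$,
\begin{equation}\label{eq:sandwich}
\cov_{\tau'}(X,Y)\le\cov_{\tau'-\eps/4}(Z,Y)+k\zeta,\qquad
\cov_{\tau'}(Z,Y)\le\cov_{\tau'-\eps/4}(X,Y)+k\zeta .
\end{equation}

We split each long string into many short ones. Let $p'=C_0/m$ and $g=\lfloor p/p'\rfloor$, and note that $q=1-(1-p')^g\le p$. Create $g$ empty copies of each row. With probability $q/p$, give each present entry of the row to a random nonempty set of its copies. The set is drawn by including each copy independently with probability $p'$, conditioned on the result being nonempty. The matrix $X'$ so obtained is the $p'$-sample of $Z$ with every row repeated $g$ times. It has $gn\ge C_1m/(2C_0)$ rows and $M=C_0$.

For large $C_1$, the inequalities \eqref{eq:sandwich} hold for $X'$ too, except with probability $\zeta$. Also, Theorem~\ref{thm:main} applies to $X'$ with threshold $\tau-\eps/2$, error $\zeta$ and failure probability at most $\zeta$. It returns in polynomial time a tuple $Y$ with
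\[
\opt_{\tau-\eps/4}(Z)\le\opt_{\tau-\eps/2}(X')+k\zeta
\le\cov_{\tau-3\eps/4}(Z,Y)+(2k+1)\zeta .
\]
This is the guarantee for $Z$. Applying \eqref{eq:sandwich} at both ends gives $\opt_\tau(X)\le\cov_{\tau-\eps}(X,Y)+(4k+1)\zeta$.

\subsection{Few Entries per Coordinate}\label{sec:few}

Suppose that $d=pn<C_1$, so that $M=pm\ge C$. Optimal centers now exploit the particular entries that were kept. We therefore search for the clusters and recover the centers by linear programming. Let $\rho=2\tau-1$, and for $\lambda\in[0,1]^n$ define
\[
\Gamma(\lambda)=\sum_j\Big|\sum_i\lambda_ix_{ij}\Big|,\qquad\bar\Gamma(\lambda)=\E\,\Gamma(\lambda).
\]
By the minimax theorem, the \emph{shortfall} of a set $I\subseteq[n]$ has two expressions:
\begin{equation}\label{eq:dual}
\min_{y\in[-1,1]^m}\sum_{i\in I}\big(\rho|x_i|-\ip{x_i}{y}\big)^+
=\max_{\lambda\in[0,1]^I}\Big(\rho\sum_i\lambda_i|x_i|-\Gamma(\lambda)\Big).
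\end{equation}
The function $\Gamma$ is a sum over independent sparse \emph{columns}, so we can apply our sketch to the transposed matrix.

\begin{lemma}\label{lem:classes}
For $C$ large enough, we can compute in polynomial time a partition of $[n]$ into a bounded number of classes such that, with probability at least $1-\zeta$, we have $|\bar\Gamma(\lambda)-\bar\Gamma(\lambda\circ\sigma)|\le\zeta nM$ for all $\lambda\in[0,1]^n$ and all permutations $\sigma$ that preserve each class.
\end{lemma}
\begin{proof}
Counting only the columns with a single entry gives $(1-d)M\|\lambda\|_1\le\bar\Gamma(\lambda)\le M\|\lambda\|_1$. So one class suffices if $d\le\zeta$. If $n$ is below a constant, we use singletons. Assume therefore that $d>\zeta$ and that $n$ is large in terms of a parameter $\gamma$ chosen below.

Apply Lemmas~\ref{lem:pairs} and~\ref{lem:sketch} to $X^\top$, with all bounds equal to $C_1/n\le\delta$. All its coordinates are light, and it has enough rows because $m/n\ge C/C_1$. Its literals are the pairs $(i,s)$, and its row $j$ has mean vector $\mu_j=\sqrt{1+d}\,a_j$. We obtain a matrix $V$ with a bounded number of rows. The concatenated columns $U_i=(V_{(i,+1)},V_{(i,-1)})$ satisfy $\sum_i\|U_i\|_2^2\le6C_1/n$.

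The indices with $\|U_i\|_2>12C_1/(\gamma n)$ form one class, and their norms sum to at most $\gamma/2$. We group the others by a grid with cells of diameter $\gamma/n$, which gives a bounded number of classes. If $\sigma$ preserves the classes, then $\sum_i\|U_i-U_{\sigma(i)}\|_2\le2\gamma$. For $u\in[0,1]^{2n}$ and $u'_{(i,s)}=u_{(\sigma(i),s)}$, it follows that $\|V(u-u')\|_2\le3\gamma$. Since $|\ip{\mu_j}{u-u'}|\le d$, inequality \eqref{eq:sketch} gives
\begin{equation}\label{eq:transposed}
\sum_j|\ip{\mu_j}{u-u'}|\le20(1+d)m\sqrt\gamma .
\end{equation}

Round $\lambda$ to multiples of $1/q$, for an integer $q$. This changes $\bar\Gamma$ by at most $nM/q$. Next, replace the indicator that each entry is kept by a Poisson variable of mean $p$. The two can be coupled with expected difference at most $p^2$, so $\bar\Gamma$ changes by at most $pnM$. The sum in column $j$ now has the law of $\sum_vvN_{jv}$, where $v$ ranges over the $2q+1$ multiples of $1/q$ in $[-1,1]$. The $N_{jv}$ are independent Poisson variables with means $\ip{\mu_j}{u^v}$, where $u^v$ indicates the literals $(i,s)$ with $s\lambda_i=v$. Changing one mean by $\Delta$ changes $\E|\sum_vvN_{jv}|$ by at most $|\Delta|$. By \eqref{eq:transposed},
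\[
|\bar\Gamma(\lambda)-\bar\Gamma(\lambda\circ\sigma)|\le\frac{2nM}q+2pnM+20(2q+1)(1+d)m\sqrt\gamma .
\]
Here $m\le nM/\zeta$, $d<C_1$ and $p<C_1/n$. We choose $q$, then $\gamma$, then the lower bound on $n$, and finally $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: complete}, remaining case]
Let $\epsilon_j$ be independent random signs. Symmetrization and the contraction inequality \citep{LT} give
\[
\E\sup_\lambda|\Gamma(\lambda)-\bar\Gamma(\lambda)|\le4\sum_i\E\Big|\sum_j\epsilon_jx_{ij}\Big|\le4n\sqrt M .
\]
Also $\E\sum_i\big||x_i|-M\big|\le n\sqrt M$. For large $C$, with probability at least $1-\zeta$, this supremum and this sum are both at most $\zeta nM$. Assume that this event and that of Lemma~\ref{lem:classes} hold.

The algorithm enumerates how many strings of each class go to each of the $k$ centers. There are polynomially many choices. For each, it picks arbitrary disjoint sets $I'_1,\dots,I'_k$ with these counts and solves the minimization in \eqref{eq:dual} for each set. It rounds each solution to a center, independently across coordinates and preserving expectations. It returns the tuple with the largest value of $\cov_{\tau-\eps}(X,\cdot)$.

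Partition the strings covered by an optimal tuple into sets $I_1,\dots,I_k$, one for each center. These sets have shortfall zero. For the correct counts, some class-preserving permutation $\sigma$ maps every $I_l$ onto $I'_l$. If $\lambda$ is supported on $I'_l$, then $\lambda\circ\sigma$ is supported on $I_l$. Passing from one to the other changes $\rho\sum_i\lambda_i|x_i|$ by at most $2\zeta nM$, and $\Gamma$ by at most $3\zeta nM$. By \eqref{eq:dual}, each $I'_l$ has shortfall at most $5\zeta nM$.

Rounding changes the score of $x_i$ by at most $\sqrt{|x_i|}$ in expected absolute value. So for large $C$, the rounded centers have expected total shortfall at most $5k\zeta nM+n\sqrt{2M}\le6k\zeta nM$. A string that its center does not cover at threshold $\tau-\eps$ contributes more than $2\eps|x_i|$ to this total. All but $2\zeta n$ strings have $|x_i|\ge M/2$. Hence the expected number of uncovered strings in $\bigcup_lI'_l$ is at most $(2\zeta+6k\zeta/\eps)n$. This union has size $n\opt_\tau(X)$, and Markov's inequality completes the proof.
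\end{proof}

\section{Discussion and Future Work}

The main range left open is that of $p$-samples in which $pn$ and $pm$ are both bounded. It includes random constraint satisfaction problems of constant density, with clauses of Poisson length, and we do not expect an approximation scheme there. We also do not know whether the threshold can be kept exact when $m$ is much larger than $n$ and $pm=O(\log m)$. For $\tau>\frac12$ and growing $M$, the optimum can tend to zero, and our guarantees are only additive. A multiplicative scheme for $M=\Theta(\log m)$ would be of interest, as would the optimal dependence on $\eps$ in Theorem~\ref{thm:main}.

Finally, our algorithms find near-optimal delegates but give no certificate of this fact that is valid without the distributional assumption. It would be useful to know how many voters are needed for such a certificate, and how much dependence among the entries of one ballot is compatible with a linear number of voters.

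\end{document}
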